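# Three Neurons with Trainable Activations Are Hard to Train Under Lipschitz Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representer theorem of Aziznejad, Gupta, Campos, and Unser turns the learning of activations under a Lipschitz-controlling penalty into a finite-dimensional problem. We prove that this problem is NP-hard to solve even roughly, already for two inputs and three neurons. Suppose that such a network interpolates $M$ labeled points of the plane with Lipschitz constant $\Lambda\le M^\epsilon$. It is then NP-hard to fit these points by a two-layer network of any fixed width with Lipschitz constant below $M^{1-\epsilon}$. As a result, the optimal training cost is NP-hard to approximate within a factor $M^{1/3-\epsilon}$. Under randomized reductions, the Lipschitz bound of the framework stays equally hard to control at width $\Lambda^{1-\epsilon}$. Polynomial-time algorithms show that all three exponents are optimal for such data.

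## I. Introduction

A learning algorithm receives samples $(\mathbf x_m,y_m)$, $m=1,\dots,M$, and should return a function that agrees with them and is stable under perturbations of its input. Aziznejad *et al.* [1], building on the deep splines of Unser [2], pursue this aim by training the activations of a network along with its weights. With the quadratic loss, weight decay, and a single regularization parameter, their cost is

$$\mathcal J(f)=\sum_{m=1}^M\big(y_m-f(\mathbf x_m)\big)^2+\lambda\,\Omega(f),\qquad \Omega(f)=\sum_{l=1}^L\Big(\|\mathbf W_l\|_F^2+\|\boldsymbol\sigma_l\|_{\mathrm{BV}^{(2)},1}\Big).\tag{1}$$

They show that $\Omega$ controls the Lipschitz constant of $f$ and that (1) has a minimizer whose activations are linear splines with at most $M$ knots. Later work treats the expressivity of Lipschitz spline networks [3] and activations with slope constraints [4]. Since the minimizer has a short description, one may hope to compute it efficiently, at least for very small architectures.

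What is known for prescribed activations supports this hope. A ReLU network with one hidden layer can be trained to optimality in polynomial time once its input dimension and width are fixed [5]; see [6], [7] for further results on networks of constant size. With weight decay and enough neurons, fixing the dimension suffices [8]. Accordingly, the known NP-hardness results let the architecture grow. The dimension is unbounded in the three-node theorem of Blum and Rivest [9] and in the constant-factor inapproximability of weight-decay training [10]. The width is unbounded in the planar theorems of Froese and Hertrich [11] and of Bertschinger *et al.* [12]. Computing the Lipschitz constant of a given network is also hard [13], [14], again in unbounded dimension.

We show that trainable activations behave differently. Our contributions are as follows.

- With two inputs and three neurons, the smallest Lipschitz constant of an interpolant is NP-hard to approximate within $M^{1-\epsilon}$, and the minimum of (1) within $M^{1/3-\epsilon}$. The same holds at every larger fixed width (Theorem 1 and Corollary 1).
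- The Lipschitz bound of [1] remains hard to control when the width is almost as large as the Lipschitz constant of the target (Theorem 2).
- Efficient algorithms match these exponents (Theorem 3).

We know of no earlier NP-hardness result for training in which the dimension, width, and depth are all constant. The difficulty is due entirely to the Lipschitz control: without it, one trainable neuron interpolates any set of distinct points.

Section II fixes the notation, and Section III builds the hard datasets. Section IV states the lower bounds and Section V the matching algorithms. All proofs are in the Appendix.

## II. Preliminaries

A network with layer descriptor $(N_0,\dots,N_L)$ is a composition $f=\boldsymbol\sigma_L\circ\mathbf W_L\circ\dots\circ\boldsymbol\sigma_1\circ\mathbf W_1$. Here, $\mathbf W_l\in\mathbb R^{N_l\times N_{l-1}}$, and $\boldsymbol\sigma_l$ applies a continuous function $\sigma_{k,l}$ to the $k$th coordinate. It is a *deep spline* if every activation is piecewise-linear with finitely many knots. As in [1], we set

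$$\|\sigma\|_{\mathrm{BV}^{(2)}}=\|\mathrm D^2\sigma\|_{\mathcal M}+|\sigma(0)|+|\sigma(1)|,\qquad \|\boldsymbol\sigma_l\|_{\mathrm{BV}^{(2)},1}=\sum_k\|\sigma_{k,l}\|_{\mathrm{BV}^{(2)}}.$$

For a linear spline, the total variation $\|\mathrm D^2\sigma\|_{\mathcal M}$ is the sum of the absolute changes of slope. Let $\operatorname{Lip}$ denote the Euclidean Lipschitz constant. Propositions 1 and 3 of [1] state that $\operatorname{Lip}(\sigma)\le\|\sigma\|_{\mathrm{BV}^{(2)}}$ and that

$$\operatorname{Lip}(f)\le C_E(f):=\prod_{l=1}^L\|\mathbf W_l\|_F\,\|\boldsymbol\sigma_l\|_{\mathrm{BV}^{(2)},1}.\tag{2}$$

For $L=2$, bounding each factor separately gives $C_E(f)\le\Omega(f)^3$.

A *ridge sum of order $N$* is a function $G(\mathbf x)=\sum_{k=1}^Ng_k(\mathbf u_k^T\mathbf x)$ on $\mathbb R^2$, with unit directions $\mathbf u_k$ and continuous profiles $g_k$. For a given representation, we write $\Gamma(G)=\sum_k\operatorname{Lip}(g_k)$. A $(2,N,1)$ network has the form $f=h\circ G$, where $h$ is the output activation and

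$$\operatorname{Lip}(h)\,\Gamma(G)\le C_E(f).\tag{3}$$

A *dataset* consists of $M$ distinct rational points $\mathbf x_m\in[0,1]^2$ with labels $y_m=\pm1$. A network *interpolates* it if $f(\mathbf x_m)=y_m$ for all $m$, and *fits* it if $y_mf(\mathbf x_m)\ge1/2$ for all $m$. For an integer $\Lambda$, the dataset is *$\Lambda$-simple* if it is interpolated by a $(2,2,1)$ deep spline with at most $\Lambda$ knots in total and with

$$\operatorname{Lip}(f)\le\Lambda,\qquad C_E(f)\le\Lambda^2,\qquad\Omega(f)\le\Lambda^2.$$

Throughout, $\epsilon\in(0,1/4)$ is fixed.

## III. From Ordering Constraints to Planar Datasets

An *ordering system* has $q$ symbols $0,\dots,q-1$ and $p$ constraints $(A_c,B_c)$, $c=0,\dots,p-1$. Each constraint is a pair of disjoint nonempty sets of symbols. A vector $\mathbf z\in\mathbb R^q$ satisfies it if the differences $z_a-z_b$, for $a\in A_c$ and $b\in B_c$, are all positive or all negative. This is a variant of the betweenness problem of Opatrny [15]. Appendix A gives the short proof of its hardness.

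**Proposition 1.** *It is NP-hard to distinguish the ordering systems that have a solution in $\{-2,\dots,2\}^q$ from those that have no solution in $\mathbb R^q$.*

We draw each constraint as two facing combs (Figure 1). A *panel* is given by an integer $I\ge q$ and a sequence $c_0,\dots,c_{T-1}$ of constraint indices. Its $t$th *band* consists of

$$P_t=\big([0,I]\times\{3t+1\}\big)\cup\bigcup_{i\bmod q\,\in A_{c_t}}\{i\}\times[3t,3t+1],$$

$$Q_t=\big([0,I]\times\{3t-1\}\big)\cup\bigcup_{i\bmod q\,\in B_{c_t}}\{i\}\times[3t-1,3t],$$

where $i$ ranges over $\{0,\dots,I\}$.

```
height 3t+1   +++++++++++++++++++++++++
              +     +           +     +
height 3t     +  -  +     -     +  -  +
                 -        -        -
height 3t-1   -------------------------
symbol        0  1  2  3  4  5  0  1  2
```

*Fig. 1. A band for $q=6$, $A=\{0,2\}$, and $B=\{1,4\}$.*

Write $E^\rho=E+[-\rho,\rho]^2$. The sets $P_t^{1/4}$ and $Q_t^{1/4}$ are the *regions* of the panel, and they carry the labels $+1$ and $-1$, respectively. They are connected and pairwise disjoint. A function $G$ *separates* the panel if there are signs $\eta_t=\pm1$ such that

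$$\eta_t\big(G(\mathbf x)-G(\mathbf x')\big)>0\qquad\text{for all } t,\ \mathbf x\in P_t^{1/8},\ \mathbf x'\in Q_t^{1/8}.\tag{4}$$

It does so *with unit gap* if the left-hand side is always at least $1$.

A panel lies in the frame $[-2,I+2]\times[-2,3T]$. To form a *picture*, we take copies of one panel and stretch the $j$th copy vertically by a positive integer $d_j$. We place the frames corner to corner, from the origin upward and to the right, inside $[0,n_0]^2$, where $n_0=\sum_j\max(I+4,\,d_j(3T+2))$. We then rescale to the unit square. The *resolution* is $n=8n_0$, and every region is a union of closed cells of the grid $\frac1n\mathbb Z^2$. Separation of a copy is understood in the coordinates of the panel.

Proposition 2, proved in Appendix C, converts a picture into a dataset. The samples lie densely along a few lines, so that a network can split a comb into independently treated pieces only at the price of a slope close to $M$.

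**Proposition 2.** *Given a picture of sufficiently large resolution $n$ and an integer $N\le n$, one can compute in time $n^{O(1/\epsilon)}$ a dataset of size $M$, with $30n\le M^\epsilon$, that has the following properties.*

1. *If the ordering system has a solution in $\{-2,\dots,2\}^q$, then the dataset is $30n$-simple.*
2. *If a $(2,N,1)$ network $f$ fits the dataset and $\operatorname{Lip}(f)<M^{1-\epsilon}$, then some ridge sum $\bar G$ of order $N$ separates every copy. If $C_E(f)<\infty$, one can also require unit gap and $\Gamma(\bar G)\le2C_E(f)$.*

It remains to recover a solution of the system from a separating ridge sum. Cancellation arguments for such sums are classical [16], and Arnold [17] already studied the limitations of functions of the form $h(g_1(x_1)+g_2(x_2))$. The obstacle here is that the directions are arbitrary. Oblique ridge functions can order the symbols differently in different bands, and the signs $\eta_t$ are unknown.

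We overcome this in two ways. The first repeats the constraints periodically and uses several aspect ratios (Appendix D).

**Proposition 3.** *Let $\kappa=24p^2qN^3$. Consider the panel with $I=Nq$, $T=p^2N^2$, and $c_t=t\bmod p$. Form a picture from $N+1$ copies with $d_j=\kappa^{2j}$, $j=0,\dots,N$. If a ridge sum of order $N$ separates every copy, then the system has a real solution.*

This picture is exponentially large in $N$. The second construction orders the constraints at random and has a size nearly linear in $N$ (Appendix E).

**Proposition 4.** *For every $\gamma\ge1$, there is a constant $C_\gamma$ with the following property. Suppose that the system has no real solution, that $I=T\ge2$, and that $T\ge C_\gamma\,pqN\log^3T$. Draw $c_0,\dots,c_{T-1}$ independently and uniformly. Then, with probability at least $2/3$, no ridge sum $G$ of order $N$ with $\Gamma(G)\le T^\gamma$ separates the panel with unit gap.*

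## IV. Hardness of Learning Activations

The results of this section are proved in Appendix F. The first concerns the actual Lipschitz constant and allows arbitrary continuous activations.

**Theorem 1.** *Fix $N\ge2$. Given a dataset of size $M$ and an integer $\Lambda\le M^\epsilon$, it is NP-hard to distinguish the following cases.*

- *(i) The dataset is $\Lambda$-simple.*
- *(ii) Every $(2,N,1)$ network that fits the dataset has $\operatorname{Lip}(f)\ge M^{1-\epsilon}$.*

**Corollary 1.** *For every fixed descriptor $(2,N,1)$ with $N\ge2$, it is NP-hard to approximate*

- *the infimum of $\operatorname{Lip}(f)$, or of $C_E(f)$, over the interpolating networks, within a factor $M^{1-\epsilon}$;*
- *the minimum of (1) with $\lambda=1/M$, within a factor $M^{1/3-\epsilon}$.*

The authors of [1] point out that they penalize only an upper bound of the Lipschitz constant. By Theorem 1, a tighter bound would not make training tractable, since every quantity between $\operatorname{Lip}(f)$ and $C_E(f)$ exhibits the same gap.

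Finding a good network is hard as well. A rational $(2,N,1)$ deep spline has polynomially many linear pieces, so its Lipschitz constant can be checked in polynomial time. A training algorithm that achieved $\operatorname{Lip}(f)<M^{1-\epsilon}$ in case (i) would therefore distinguish the two cases.

**Remark 1.** In case (i), our network always has $\mathbf W_1=\mathbf I$, $\mathbf W_2=(1,1)$, and the same four-knot output activation. Theorem 1 thus persists when only the two hidden activations are learned. It also extends to the descriptors $(d,N,1,\dots,1)$ with $d\ge2$, by padding the data with zeros and absorbing the scalar layers into $h$. Our output activation is not monotone, so the theorem does not cover the experiments of [1], where that activation is frozen to a sigmoid.

**Remark 2.** For the smallest Lipschitz constant, three neurons form the smallest hard case. With one neuron in the first layer, that constant is the minimum of $\|\mathbf w\|_2$ subject to $|\mathbf w^T(\mathbf x_m-\mathbf x_{m'})|\ge|y_m-y_{m'}|$ for all $m,m'$. In the plane, this splits into $O(M^2)$ convex quadratic programs.

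Next, we let the learner use a width that grows with the data.

**Theorem 2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a dataset of size $M$ and an integer $\Lambda\le M^\epsilon$, distinguishes the following cases.*

- *(i) The dataset is $\Lambda$-simple.*
- *(ii) Every $(2,N,1)$ network with $N\le\Lambda^{1-\epsilon}$ that fits the dataset has $C_E(f)\ge M^{1-\epsilon}$.*

The conclusion of [1] proposes to trade architecture for richer activations. Theorem 2 sets a computational limit on this trade. Even when two hidden neurons suffice, an efficient two-layer learner needs nearly $\Lambda$ of them to keep $C_E$ polynomial in $\Lambda$. As we show next, $O(\Lambda)$ neurons are enough for every $\Lambda$-Lipschitz dataset.

## V. Matching Algorithms

In a $\Lambda$-simple dataset, points with opposite labels are at distance at least $2/\Lambda$. Our algorithms use only this property. They adapt classical tools: Kolmogorov's staircases and shifted grids [18], and the ridge expansion of Logan and Shepp [19]. The proof is in Appendix G.

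**Theorem 3.** *Suppose that points with opposite labels are at distance at least $2/\Lambda$. In time polynomial in $\Lambda$ and the input length, one can compute an interpolating deep spline with any one of the following specifications:*

- *(a) descriptor $(2,2,1)$, with $C_E=O(\Lambda^5M)$ and $\Omega=O(\Lambda^2M^{1/3})$;*
- *(b) descriptor $(2,O(\Lambda),1)$, with $C_E=\Lambda^{O(1)}$;*
- *(c) descriptor $(2,10,5,1)$, with $C_E=O(\Lambda^5)$.*

Table I compares the bounds. Its last column follows from Theorems 1 and 2, applied with a smaller $\epsilon$.

*Table I. Fitting $\Lambda$-simple data with a $(2,N,1)$ network. The constant $a$ is arbitrary.*

| Setting | Achievable in polynomial time | Hard to achieve |
|---|---|---|
| Fixed $N\ge2$ | $C_E=O(\Lambda^5M)$ | $\operatorname{Lip}\le\Lambda^aM^{1-\epsilon}$ |
| Fixed $N\ge2$ | $\Omega=O(\Lambda^2M^{1/3})$ | $\Omega\le\Lambda^aM^{1/3-\epsilon}$ |
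| $C_E=\Lambda^{O(1)}$ | $N=O(\Lambda)$ | $N\le\Lambda^{1-\epsilon}$ |

The exponents of $M$ are thus optimal among guarantees of the form $\Lambda^{O(1)}M^\beta$, the form used for Occam algorithms [20]. We do not claim matching approximation ratios on datasets whose classes are arbitrarily close. Part (c) shows that Theorem 1 cannot be extended to all three-layer architectures.

## VI. Conclusion

Unless $\mathrm P=\mathrm{NP}$, the representer theorem of [1] cannot be strengthened into an efficient training procedure, even for three neurons in the plane and even if polynomial losses are tolerated. At fixed width, an efficient two-layer learner must accept a Lipschitz constant that is almost linear in the number of samples. This dependence is removed by a width proportional to the Lipschitz constant of the data, or by one more layer of constant size. How well the minimum of (1) can be approximated for such deeper architectures remains open.

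## Appendix

### A. Proof of Proposition 1

It is NP-complete to decide whether a 3-uniform hypergraph has a coloring $\chi$ by $\pm1$ with no monochromatic edge [21]. Create symbols $v^+,v^-$ for each vertex $v$. For each edge $e=(e_0,e_1,e_2)$ and each $i\in\mathbb Z_3$, create a symbol $(e,i)$ and the constraint

$$A=\{e_i^+,(e,i)\},\qquad B=\{e_i^-,(e,i+1)\}.$$

Given a real solution $\mathbf z$, put $\chi(v)=1$ if $z_{v^+}>z_{v^-}$ and $\chi(v)=-1$ otherwise. The three numbers $z_{(e,i)}-z_{(e,i+1)}$ have the signs $\chi(e_i)$ and sum to zero. Hence, $e$ is not monochromatic.

Conversely, given a valid coloring, put $z_{v^\pm}=\pm2\chi(v)$. The three comparisons $\operatorname{sign}(z_{(e,i)}-z_{(e,i+1)})=\chi(e_i)$ are not cyclic, so some arrangement of the values $-1,0,1$ realizes them. All constraints then hold. ∎

### B. Two Lemmas on Ridge Sums

Let $\mathbb A$ be either $\{0,\dots,d-1\}$ with addition modulo $d$, or $[0,1)$ with addition modulo $1$. For $a\in\mathbb A$, draw $U_1,\dots,U_{N-1}$ independently and uniformly from $\mathbb A$, and determine $U_N\in\mathbb A$ by $\sum_kU_k\equiv a$. We denote the expectation by $\mathbb E_a$. The first lemma is a form of the partition-of-unity property of box splines [22].

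**Lemma 1.** *Let $G(\mathbf x)=\sum_{k=1}^Ng_k(\mathbf u_k^T\mathbf x)$ and $\mathbf v_k\perp\mathbf u_k$. Then $\mathbb E_a\,G(\mathbf x+\sum_kU_k\mathbf v_k)$ does not depend on $a$.*

*Proof.* The $k$th summand does not depend on $U_k$. The other $N-1$ variables are independent and uniform, whatever the value of $a$. ∎

The second lemma limits the sign changes of nearly parallel ridge functions.

**Lemma 2.** *Let $\Delta(x,j)=\sum_{k=1}^N\phi_k(x+js_k)$ with $|s_k|\le1/(8NJ)$. Suppose that signs $\eta_0,\dots,\eta_{J-1}$ satisfy $\eta_j\Delta(x,j)>0$ for all $j$ and all $|x|\le1/8$. Then the sequence $(\eta_j)$ changes sign at most $N-1$ times.*

*Proof.* Otherwise, after negating $\Delta$ if necessary, there are $j_0<\dots<j_N$ with $(-1)^i\Delta(x,j_i)>0$ for $|x|\le1/8$. For indeterminates $Z_1,\dots,Z_N$, put

$$S_i=\frac{\det[Z_k^{j_l}]_{1\le k\le N,\ 0\le l\le N,\ l\ne i}}{\det[Z_k^{l}]_{1\le k\le N,\ 0\le l<N}}.$$

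This ratio is a Schur polynomial, so it is nonzero and has nonnegative coefficients [23, §§7.10, 7.15]. Its degree is at most $NJ$. Expanding a determinant with a repeated row gives $\sum_i(-1)^iS_iZ_k^{j_i}=0$ for every $k$.

Substitute for $Z_k$ the operator $\phi\mapsto\phi(\cdot+s_k)$; these operators commute. Apply the $k$th identity to $\phi_k$, sum over $k$, and evaluate at $0$. This yields

$$\sum_{i=0}^N(-1)^i\big[S_i\Delta(\cdot,j_i)\big](0)=0.$$

The $i$th term is a nontrivial nonnegative combination of values $(-1)^i\Delta(x,j_i)$ with $|x|\le NJ\max_k|s_k|\le1/8$. Every term is therefore positive, a contradiction. ∎

### C. Proof of Proposition 2

**The dataset.** Put $\delta=1/(3N^2n)$ and $S=n^{\lceil6/\epsilon\rceil}$. Let $H$ be the union of the lines

$$x_1\in\tfrac1n\mathbb Z,\qquad x_2\in\tfrac1n\mathbb Z,\qquad x_1+jx_2\in\delta\mathbb Z\quad(j=0,\dots,N).$$

Subdivide each region into closed squares of side $1/S$. The samples are the corners of the squares that meet $H$, labeled as their region.

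Only $O(N^4n)$ of the lines meet the unit square, and each meets $O(S)$ small squares. Thus, $S/n\le M=O(n^5S)$. In particular, $M^\epsilon\ge n^{6-\epsilon}$, so that, for large $n$,

$$30n\le M^\epsilon,\qquad M^{1-\epsilon}\le S/8.\tag{5}$$

**Property 1.** Let $\mathbf z\in\{-2,\dots,2\}^q$ be a solution. Let $h$ equal $1$ on $[1,5]$, equal $-1$ outside $(0,6)$, and be linear on $[0,1]$ and $[5,6]$.

In the coordinates of a copy, set $g_1=z_{i\bmod q}$ on $[i-\frac14,i+\frac14]$ for $i=0,\dots,I$. Let $g_2$ be constant within distance $\frac14$ of the heights $3t-1$, $3t$, and $3t+1$, with the following values, where $(A,B)=(A_{c_t},B_{c_t})$.

| | $g_2(3t-1)$ | $g_2(3t)$ | $g_2(3t+1)$ |
|---|---|---|---|
| $\min_A z>\max_B z$ | $-2$ | $-\max_Bz$ | $3$ |
| $\max_A z<\min_B z$ | $8$ | $6-\min_Bz$ | $3$ |

Different copies involve disjoint intervals on each axis. We can therefore complete $g_1$ and $g_2$ by linear interpolation, and by constants at both ends. Put $G(\mathbf x)=g_1(x_1)+g_2(x_2)$.

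Since $|g_1|\le2$, we have $G\in[1,5]$ on the horizontal bar of $P_t^{1/4}$. The same holds at the tips of its teeth, because $1\le|z_a-z_b|\le4$ for $a\in A$ and $b\in B$. Along a tooth, $G$ lies between its value at the tip and its value on the bar. Hence, $G\in[1,5]$ on all of $P_t^{1/4}$. By the same reasoning, on $Q_t^{1/4}$ we have $G\le0$ in the first case and $G\ge6$ in the second. Thus, $f=h\circ G$ interpolates the data.

In the coordinates of the unit square, each $g_i$ has its knots in $\frac1n\mathbb Z\cap[0,1]$ and its values in $[-2,8]$. Its slopes are at most $10n$ in magnitude, and $\|g_i\|_{\mathrm{BV}^{(2)}}\le20n^2+16\le21n^2$. Moreover, $\operatorname{Lip}(h)=2$ and $\|h\|_{\mathrm{BV}^{(2)}}=10$. With $\mathbf W_1=\mathbf I$ and $\mathbf W_2=(1,1)$, the network has at most $2n+6$ knots and satisfies

$$\operatorname{Lip}(f)\le30n,\qquad C_E(f)\le840n^2,\qquad\Omega(f)\le42n^2+14.$$

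The dataset is therefore $30n$-simple.

**Property 2.** Write $f=h\circ G$, and let $E$ be a region with label $y$. Every point of $E\cap H$ is within $\sqrt2/S$ of a sample in $E$. By (5), $yf\ge1/4$ on $E\cap H$.

The set $E\cap H$ is connected. Indeed, it contains the boundaries of all cells of side $1/n$ in $E$, whose union is connected, and each remaining chord meets one of these boundaries. Consequently, $G(E\cap H)$ is a compact interval on which $yh\ge1/4$. The intervals of two regions with opposite labels are thus disjoint. If $h$ is Lipschitz, they are at distance at least $1/(2\operatorname{Lip}(h))$.

We now pass from the lines to the thickened combs. Choose $\mathbf v_k\perp\mathbf u_k$ with $\|\mathbf v_k\|_\infty=1$, and put $\ell_j(\mathbf x)=x_1+jx_2$. For each $k$, at most one $j\in\{0,\dots,N\}$ has $|\ell_j(\mathbf v_k)|<1/(3N)$. Two such indices would give $|v_{k,2}|<2/(3N)$ and then $|v_{k,1}|<1$, which is impossible.

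Hence, some $\ell=\ell_j$ satisfies $|\ell(\mathbf v_k)|\ge1/(3N)$ for all $k$. Rescale the $\mathbf v_k$ so that $\ell(\mathbf v_k)=\delta$. Then $\sum_k\|\mathbf v_k\|_\infty\le3N^2\delta=1/n$. With $\mathbb A=[0,1)$, define

$$\bar G(\mathbf x)=\mathbb E_a\,G\Big(\mathbf x+\sum_kU_k\mathbf v_k\Big).$$

By Lemma 1, this function does not depend on $a$. It is an average of translates of $G$, so it is a ridge sum of order $N$ with $\Gamma(\bar G)\le\Gamma(G)$.

Let $\mathbf x$ lie in a copy of $P_t^{1/8}$ or $Q_t^{1/8}$, and let $E$ be the surrounding region. Then $\mathbf x+[-\frac1n,\frac1n]^2\subset E$. For the choice $a\equiv-\ell(\mathbf x)/\delta \pmod 1$, every point of the average lies in $E\cap H$. It follows that $\bar G(\mathbf x)$ belongs to the interval $G(E\cap H)$. Thus, $\bar G$ separates every copy. If $C_E(f)<\infty$, we multiply $\bar G$ by $2\operatorname{Lip}(h)$ and apply (3) to obtain the last claim. ∎

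### D. Proof of Proposition 3

**Choice of a copy.** In the coordinates of the $j$th copy, a direction $(u_1,u_2)$ becomes proportional to $(u_1,\kappa^{2j}u_2)$. The ratio $\kappa^{2j}|u_2/u_1|\in[0,\infty]$ lies in $(1/\kappa,\kappa)$ for at most one $j$. There are $N$ directions and $N+1$ copies, so in some copy this happens for no direction.

We work in that copy. After padding with zero profiles, the separating function is $G=F+\tilde F$, where

$$F(\mathbf x)=\sum_{k=1}^Ng_k(x_1+s_kx_2),\qquad\tilde F(\mathbf x)=\sum_{k=1}^N\tilde g_k(r_kx_1+x_2),\qquad|s_k|,|r_k|\le1/\kappa.$$

Let $\eta_t$ be its signs in (4).

**Horizontal averaging.** Take $\mathbb A=\{0,\dots,q-1\}$ and $\boldsymbol\xi=\sum_kU_k(1,-r_k)$. For each symbol $a$, put $F_a(\mathbf x)=\mathbb E_aF(\mathbf x+\boldsymbol\xi)$. Like $F$, this is a sum of functions of $x_1+s_kx_2$. Lemma 1, applied to $\tilde F$, shows that

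$$F_a(\mathbf x)-F_b(\mathbf x)=\mathbb E_aG(\mathbf x+\boldsymbol\xi)-\mathbb E_bG(\mathbf x+\boldsymbol\xi).$$

Under $\mathbb E_a$, the coordinate $\xi_1$ is an integer in $[0,Nq]$ that is congruent to $a$ modulo $q$. Also, $|\xi_2|\le Nq/\kappa\le1/8$. Averaging (4) therefore gives

$$\eta_t\,(F_a-F_b)(x,3t)>0\qquad\text{for } a\in A_{c_t},\ b\in B_{c_t},\ |x|\le1/8.\tag{6}$$

**A run of constant signs.** Put $J=pN^2$, and write $t=pj+c$ with $0\le j<J$ and $0\le c<p$. Fix $c$, together with some $a\in A_c$ and $b\in B_c$. The function $\Delta(x,j)=(F_a-F_b)(x,3pj+3c)$ has the form required by Lemma 2, with shifts $3ps_k$ of size at most $3p/\kappa\le1/(8NJ)$. By (6), the sequence $j\mapsto\eta_{pj+c}$ changes sign at most $N-1$ times.

Taken over all $c$, these changes cut $\{0,\dots,J-1\}$ into at most $p(N-1)+1\le pN$ intervals. One of them contains $N$ consecutive integers $j_0,\dots,j_0+N-1$. For these $j$ and for every $c$, we have $\eta_{pj+c}=\eta_{pj_0+c}$.

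**Vertical averaging.** Now take $\mathbb A=\{0,\dots,p-1\}$, and define

$$z_a=\mathbb E_c\,F_a\Big((0,3pj_0)+\sum_kU_k(-3s_k,3)\Big).$$

By Lemma 1, $z_a$ does not depend on $c$. Under $\mathbb E_c$, the argument of $F_a$ is a point $(x,3t)$ with $|x|\le3Np/\kappa\le1/8$ and $t=pj+c$ for some $j_0\le j<j_0+N$. Hence, (6) yields $\eta_{pj_0+c}(z_a-z_b)>0$ for all $a\in A_c$ and $b\in B_c$. The single vector $\mathbf z$ satisfies every constraint. ∎

### E. Proof of Proposition 4

We show that a comparison between symbols is affected by only a few Fourier modes of each ridge function. We then apply a union bound.

Put $R=\lceil(\gamma+4)\log_2T\rceil$ and $D=1040NqR^2$. By taking $C_\gamma$ large, we may assume that $T$ is large and that $D\le T$. The integer $K=q\lfloor T/(qR)\rfloor$ then satisfies $K\ge2q$ and $K\ge T/(2R)$.

**Test functionals.** Let $X$ be a sum of $R$ independent variables that are uniform on $\{0,\dots,K-1\}$. Then $0\le X\le T$, and $X$ is uniform modulo $q$. Independently, let $\boldsymbol\xi$ be a sum of $R$ independent vectors that are uniform on $[-\frac1{8R},\frac1{8R}]^2$. Define

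$$\mathcal A_{a,t}G=\mathbb E\big[G((X,3t)+\boldsymbol\xi)\mid X\equiv a \bmod q\big]-\mathbb E\,G((X,3t)+\boldsymbol\xi).$$

These functionals do not depend on the draw of the constraints. They vanish on constants and are bounded by $2\sup_{\|\mathbf x\|_2\le4T}|G(\mathbf x)|$. If $G$ separates the panel with unit gap, then

$$\eta_t(\mathcal A_{a,t}G-\mathcal A_{b,t}G)\ge1\qquad\text{for } a\in A_{c_t},\ b\in B_{c_t}.\tag{7}$$

**Few frequencies matter.** Let $e_{\boldsymbol\omega}(\mathbf x)=\mathrm e^{\mathrm i\boldsymbol\omega^T\mathbf x}$. Expanding the indicator of $X\equiv a$ in roots of unity gives

$$|\mathcal A_{a,t}e_{\boldsymbol\omega}|\le\big|\mathbb E\,\mathrm e^{\mathrm i\boldsymbol\omega^T\boldsymbol\xi}\big|\sum_{r=1}^{q-1}\big|\mathbb E\,\mathrm e^{\mathrm i(\omega_1+2\pi r/q)X}\big|.$$

Both characteristic functions are at most $1$ in modulus. They also obey

$$\big|\mathbb E\,\mathrm e^{\mathrm i\boldsymbol\omega^T\boldsymbol\xi}\big|\le\Big(\frac{8R}{\|\boldsymbol\omega\|_\infty}\Big)^R,\qquad\big|\mathbb E\,\mathrm e^{\mathrm i\theta X}\big|\le\Big(\frac{\pi}{K\operatorname{dist}(\theta,2\pi\mathbb Z)}\Big)^R.$$

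Call $\boldsymbol\omega$ *active* if $\|\boldsymbol\omega\|_\infty\le16R$ and $|\omega_1-2\pi r/q|\le2\pi/K$ for some integer $r\ne0$. For every inactive frequency, we obtain

$$|\mathcal A_{a,t}e_{\boldsymbol\omega}|\le q2^{-R}.\tag{8}$$

Let $G$ have order $N$ and $\Gamma(G)\le T^\gamma$. Extend each profile $g_k$ from $[-4T,4T]$, by reflection, to a $16T$-periodic function. By Parseval's identity for its derivative and the Cauchy–Schwarz inequality, its nonconstant Fourier coefficients have absolute sum at most $\frac{8T}{\sqrt3}\operatorname{Lip}(g_k)$. On the disk of radius $4T$, we therefore have

$$G=\text{const}+\sum_{k=1}^N\sum_{j\ne0}\beta_{k,j}\,e_{\boldsymbol\omega_{k,j}},\qquad\boldsymbol\omega_{k,j}=\frac{\pi j}{8T}\mathbf u_k,\qquad\sum_{k,j}|\beta_{k,j}|\le5T^{\gamma+1}.$$

Fix $k$ and put $\alpha=|u_{k,1}|$. If $\boldsymbol\omega=\boldsymbol\omega_{k,j}$ is active, then $K\ge2q$ implies that

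$$\pi|r|/q\le|\omega_1|=\alpha\|\boldsymbol\omega\|_2\le23R\alpha.$$

Thus, $\alpha>0$, and there are at most $16qR\alpha$ possible values of $r$. Each of them is compatible with at most $1+32T/(K\alpha)\le65R/\alpha$ values of $j$. Each ridge function hence has at most $1040qR^2$ active terms, and $G$ has at most $D$.

**A finite family.** Discard the constant and the inactive terms. By (8), this changes each $\mathcal A_{a,t}G$ by at most $5T^{\gamma+1}q2^{-R}\le5T^{-2}$.

Next, round the frequency coordinates, and the real and imaginary parts of the coefficients, to the nearest multiples of $2^{-R}$. On the disk, this changes the function by at most $(20T^{\gamma+2}+D)2^{-R}\le21T^{-2}$. The real part $F$ of the result satisfies

$$|\mathcal A_{a,t}F-\mathcal A_{a,t}G|\le47T^{-2}<1/2\qquad\text{for all } a,t.\tag{9}$$

The function $F$ is specified by $4D$ multiples of $2^{-R}$ of magnitude at most $2^R$. It therefore belongs to a family of size $\exp(O(NqR^3))$ that does not depend on the draw.

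**Union bound.** If $G$ separates the panel with unit gap, then (7) and (9) show that the vector $(\mathcal A_{a,t}F)_a$ satisfies constraint $c_t$ for every $t$. For a fixed $F$, each of these $T$ vectors violates at least one of the $p$ constraints. The event thus has probability at most $(1-1/p)^T$. Summing over the family gives $\exp(O(NqR^3)-T/p)$, which is at most $1/3$ when $C_\gamma$ is large. ∎

### F. Proofs of Theorem 1, Corollary 1, and Theorem 2

We start from a system as in Proposition 1. By adding unused symbols, we may assume that $q$ is large. By repeating constraints, we may assume that $p$ is a power of two.

*Proof of Theorem 1.* For fixed $N$, the picture of Proposition 3 has a resolution $n$ that is polynomial in $p$ and $q$. Apply Proposition 2 and set $\Lambda=30n$. If the system has a solution in $\{-2,\dots,2\}^q$, then (i) holds. If (ii) fails, then a ridge sum of order $N$ separates every copy, and Proposition 3 provides a real solution. ∎

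*Proof of Corollary 1.* In case (i), both infima are at most $M^{2\epsilon}$, and $\min\mathcal J\le M^{2\epsilon-1}$. In case (ii), both infima are at least $M^{1-\epsilon}$.

To bound $\mathcal J$ in case (ii), note that a network that does not fit the data has $\mathcal J\ge1/4$. A network that fits has $\Omega(f)\ge\operatorname{Lip}(f)^{1/3}\ge M^{(1-\epsilon)/3}$. For $M\ge8$, it follows that $\min\mathcal J\ge M^{(1-\epsilon)/3-1}$.

The gaps are thus $M^{1-3\epsilon}$ and $M^{1/3-7\epsilon/3}$. It remains to replace $\epsilon$ by $\epsilon/4$. ∎

*Proof of Theorem 2.* Take one unstretched random panel with $I=T=(pq)^{\lceil2/\epsilon\rceil}$, so that $n=8(3T+2)$. Put $\Lambda=30n$ and $N=\lfloor\Lambda^{1-\epsilon}\rfloor\le n$, and apply Proposition 2. If the system has a solution in $\{-2,\dots,2\}^q$, then (i) holds for every draw.

Suppose that the system has no real solution. Choose $\gamma$, depending only on $\epsilon$, such that $2M\le T^\gamma$ for every draw. Since $pqN\log^3T=O(T^{1-\epsilon/2}\log^3T)$, Proposition 4 applies.

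If (ii) fails, we pad the offending network with zero neurons to width $N$. By (2) and Proposition 2, some ridge sum of order $N$ with $\Gamma\le2M\le T^\gamma$ separates the copy with unit gap. Passing to the coordinates of the panel only decreases $\Gamma$. Hence, (ii) fails with probability at most $1/3$. After amplification, an algorithm that distinguishes the two cases would place NP in BPP. ∎

### G. Proof of Theorem 3

Two samples at $\ell_\infty$-distance at most $1/\Lambda$ have the same label. A *staircase* is a linear spline that vanishes at $0$, rises linearly by $1$ on each of some subintervals of $[0,1]$, and is constant elsewhere.

**Part (a).** Divide $[0,1]$ into $K=2\Lambda$ equal intervals. Each contains a subinterval of length $1/(K(M+1))$ whose interior avoids the first coordinates of the samples. Let $s_1$ be the staircase that rises on these subintervals. Define $s_2$ in the same way from the second coordinates.

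On the samples, $G(\mathbf x)=(K+1)s_1(x_1)+s_2(x_2)$ takes integer values in $[0,(K+1)^2)$. Two samples with the same value are at $\ell_\infty$-distance at most $2/K$, so they share their label. Let $h$ map each attained integer to that label and every other integer to $0$, with linear interpolation in between. Then $h\circ G$ interpolates the data, with $\|s_i\|_{\mathrm{BV}^{(2)}}=O(\Lambda^2M)$ and $\|h\|_{\mathrm{BV}^{(2)}}=O(\Lambda^2)$.

Put $\tau=\lceil M^{1/6}\rceil$. We realize $h\circ G$ with

$$\mathbf W_1=\tau\mathbf I,\qquad\sigma_{i,1}=\tau^{-3}s_i(\cdot/\tau),\qquad\mathbf W_2=\tau(K+1,1),\qquad\sigma_{1,2}=h(\tau^2\,\cdot).$$

Their norms are $O(\tau)$, $O(\Lambda^2\tau^2)$, $O(\Lambda\tau)$, and $O(\Lambda^2\tau^2)$, respectively. Both bounds follow.

**Part (b).** The labels extend to a $\Lambda$-Lipschitz function $F:\mathbb R^2\to[-1,1]$. By Jackson's theorem, some polynomial $P$ of total degree at most $D=O(\Lambda)$ satisfies $|P(\mathbf x)-4F(2\mathbf x)|\le1$ on $[-1,1]^2$. In particular, $|P|\le5$ there, and $y_mP(\mathbf x_m/2)\ge3$.

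Let $\mathsf U_k$ be the Chebyshev polynomial of the second kind, and let $\mathbf u_\theta=(\cos\theta,\sin\theta)$. On the unit disk, consider the polynomials of degree $k$ that are orthogonal to all those of lower degree. By [19], the functions $\pi^{-1/2}\mathsf U_k(\mathbf u_{j\pi/(k+1)}^T\mathbf x)$, $0\le j\le k$, form an orthonormal basis of this space. By rotation invariance, the projection of $P$ onto it is the mean over $\theta$ of

$$\frac{k+1}{\pi}\,\big\langle P,\mathsf U_k(\mathbf u_\theta^T\,\cdot)\big\rangle\,\mathsf U_k(\mathbf u_\theta^T\mathbf x).$$

For $k\le D$, this is a trigonometric polynomial in $\theta$ of degree at most $2D$. Its mean therefore equals its average over $2D+1$ equispaced angles $\theta_j$. Summing over $k$ gives $P(\mathbf x)=\sum_j\varphi_j(\mathbf u_{\theta_j}^T\mathbf x)$, with polynomials $\varphi_j$ of degree at most $D$. On $[-1,1]$, the bound $|\mathsf U_k|\le k+1$ gives $|\varphi_j|=O(D^3)$, and Markov's inequality gives $|\varphi_j'|=O(D^5)$.

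Replace each direction by a rational vector $\tilde{\mathbf u}_j$ within distance $1/K$. Replace each $\varphi_j$ by its linear interpolant on $\frac1K\mathbb Z\cap[-1,1]$, extended by constants. For a suitable integer $K=O(D^6)$, the total error at each point $\mathbf x_m/2$ is at most $1$. Hence, the inequalities

$$y_m\sum_j\sigma_j(\tilde{\mathbf u}_j^T\mathbf x_m/2)\ge1,\qquad m=1,\dots,M,$$

have a solution among the splines $\sigma_j$ on this grid whose values are $O(D^3)$. Linear programming finds one, and it satisfies $\|\sigma_j\|_{\mathrm{BV}^{(2)}}=O(K^2D^3)$. The output activation clips the sum to $[-1,1]$.

**Part (c).** Divide $[0,1]$ into $4\Lambda$ equal intervals. For $r=0,\dots,4$, let $s_r$ be the staircase that rises on the intervals whose index is $r$ modulo $5$. Its values lie in $[0,\Lambda]$, and its plateaus within $[0,1]$ have length at most $1/\Lambda$. Put $G_r(\mathbf x)=(\Lambda+1)s_r(x_1)+s_r(x_2)$.

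As in part (a), there is a spline $h_r$ with values in $[-1,1]$ such that $h_r(G_r(\mathbf x_m))=y_m$ whenever $s_r$ is an integer at both coordinates of $\mathbf x_m$. Each coordinate violates this condition for at most one $r$. Therefore, $y_m\sum_rh_r(G_r(\mathbf x_m))\ge3-2=1$, and clipping the sum to $[-1,1]$ gives an interpolant with descriptor $(2,10,5,1)$. The norms of $s_r$ and $h_r$ are $O(\Lambda^2)$, and $\|\mathbf W_2\|_F=O(\Lambda)$. All other factors in (2) are constant, so $C_E=O(\Lambda^5)$. ∎
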